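\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{center}
\Large
{\bf Classification boundary for high-dimension, strongly spiked eigenvalue models under adversarial contamination}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study two-class classification when the dimension $p$ is much larger than the sample size $n$, and an adversary who has seen the training samples replaces a fraction $\eps$ of them.
The populations are Gaussian. Their covariance matrices are unknown and may have finitely many arbitrarily strong spikes orthogonal to the mean difference.
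We show that the squared distance between the means required for consistent classification has the exact order
$$
(p/n)^{1/2}+\min\{\eps p^{1/2},\ \eps^{1/2}p/n\}.
$$
Below this boundary no classifier beats a coin toss. The attack that proves this changes no label and no distance between training observations.
Above the boundary, one of two new distance-based classifiers is consistent, and both run in polynomial time.
As a consequence, there are problems for which $(\log p)^3$ observations suffice when the outliers are chosen independently of the sample, while $p^{1/2}$ observations are useless when they are chosen after seeing it.
\end{abstract}

\section{Introduction}
In microarray studies and many other applications, the number $p$ of variables far exceeds the number $n$ of observations.
We work in this high-dimension, low-sample-size (HDLSS) setting, and all limits are taken as $n\to\infty$ and $p/n\to\infty$.
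Let $\pi_i=N_p(\mu_i,\Sigma_i)$, $i=1,2$, be two populations with unknown parameters, and let $x_{i1},\dots,x_{in}$ be independent observations from $\pi_i$.
The two covariance matrices may differ. We write
$$
\mu=\mu_1-\mu_2,\quad \bar\mu=(\mu_1+\mu_2)/2,\quad \Delta=\|\mu\|^2
\quad\mbox{and}\quad
\Sigma=\Sigma_1+\Sigma_2=\sum_{r=1}^p\lambda_rh_rh_r^T,
$$
where $\lambda_1\ge\dots\ge\lambda_p$ and the $h_r$ are orthonormal.
A new observation $x_0$, independent of the training data, is to be assigned to one of the populations.
Let $e(i)$ be the probability of a wrong assignment when $x_0\in\pi_i$, and let $\bar e=\{e(1)+e(2)\}/2$.
A classifier is consistent if $\bar e\to0$.

\citet{HMN2005} described the geometry of HDLSS data and its effect on distance-based rules.
\citet{MTA2007} introduced distance weighted discrimination, and \citet{AM2010} studied maximal data piling.
\citet{CH2009} and \citet{AY2014} considered a bias-corrected comparison of the distances from $x_0$ to the two sample means, called distance-based discriminant analysis (DBDA).
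\citet{AY2014} proved that DBDA is consistent when
\begin{equation}
\{\mu^T\Sigma\mu+\tr(\Sigma^2)/n\}/\Delta^2\to0. \label{AY}
\end{equation}
This condition is demanding in the strongly spiked eigenvalue (SSE) model of \citet{AY2018}, where a few eigenvalues account for a fixed proportion of $\tr(\Sigma^2)$.
\citet{AY2019} therefore transformed the data so as to remove the leading components.
Under further conditions, the resulting rule (T-DBDA) is consistent with $\tr(\Sigma^2)$ in (\ref{AY}) replaced by the sum of the remaining squared eigenvalues.
For later work on spiked models, see \citet{CAJ2021}, \citet{KAJ2022} and \citet{N2026}.
\citet{TCFB2025} analyzed ridge classifiers for such models with randomly flipped labels.

When the eigenvalues outside the spikes are of order one, the theory of DBDA and T-DBDA asks for $\Delta\gg(p/n)^{1/2}$.
Estimating $\mu$ with a small relative error requires $\Delta\gg p/n$.
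Hence, in the range
\begin{equation}
(p/n)^{1/2}\ll\Delta\ll p/n, \label{window}
\end{equation}
one can classify accurately without being able to estimate the discriminant direction, and no sparsity is needed.
This is the main attraction of distance-based classifiers. We ask whether it survives when some training observations are corrupted.

Robust estimation does not answer this question.
\citet{DKKLMS2019} and \citet{LM2021} gave estimators of a mean vector that tolerate adversarial outliers, but their squared error is at least of order $p/n$.
There are two reasons to expect a positive answer nevertheless.
First, a cluster of outliers creates a spike, which a transformation like that of \citet{AY2019} might remove.
Second, \citet{CHLLN2023} showed that, up to logarithmic factors, a nonzero mean of a spherical Gaussian can be \emph{detected} throughout (\ref{window}), even if an adversary who has seen the sample replaces a small fixed fraction of it.

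In this paper, we show that the answer is negative, and we determine exactly how much of (\ref{window}) remains.
If a fixed fraction of the training data is corrupted, consistency requires $\Delta\gtrsim\min\{p^{1/2},p/n\}$.
Thus either the signal is so strong that a bounded number of clean observations is informative, or the sample is so large that $\mu$ can be estimated.
Unlike a cluster of outliers, the corruption that causes this leaves the Gram matrix of the training data exactly as it was.

The paper is arranged as follows.
In Section 2, we state the classification boundary and the impossibility results.
In Section 3, we give a classifier that transforms the data within small blocks.
In Section 4, we give a classifier based on filtering and trimming.
In Section 5, we discuss the required sample size and compare two kinds of contamination.
All proofs are in Section 6.

\section{Classification boundary for contaminated high-dimensional data}
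An \emph{$\eps$-attack} is a possibly randomized map that inspects the training samples and replaces at most $\eps n$ observations in each of them by arbitrary vectors.
It may depend on the populations, but it does not see $x_0$.
The classifier receives the resulting observations $\tilde x_{ij}$ and the uncorrupted $x_0$.

Fix an integer $k\ge0$ and a constant $c_0\ge2$. Throughout the paper we assume that
$$
1/n\le\eps\le 1/\{100(k+1)\}.
$$
Let $\mathcal P_k(\Delta_0)$ be the set of pairs of Gaussian populations such that
$$
c_0^{-1}\le\lambda_p\le\lambda_{k+1}\le c_0,\qquad h_r^T\mu=0\ \ (r\le k)\qquad\mbox{and}\qquad\Delta\ge\Delta_0.
$$
There is no upper bound on $\lambda_1,\dots,\lambda_k$, and they need not be distinct. Define
$$
\mathcal E(\Delta_0)=\inf_{\rm classifiers}\ \sup_{\mathcal P_k(\Delta_0)}\ \sup_{\eps\mbox{\scriptsize-attacks}}\bar e
\qquad\mbox{and}\qquad
\Delta_*=\Big(\frac pn\Big)^{1/2}+\min\Big\{\eps p^{1/2},\ \frac{\eps^{1/2}p}{n}\Big\}.
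$$
The infimum is over all measurable, possibly randomized, rules. Our main result is the following.

\begin{theorem}\label{main}
If $\Delta_0/\Delta_*\to0$, then $\mathcal E(\Delta_0)\to1/2$.
If $\Delta_0/\Delta_*\to\infty$, then $\mathcal E(\Delta_0)\to0$, and this is achieved by a distance-based classifier computable in time polynomial in $n$ and $p$.
\end{theorem}

We call an attack \emph{isometric} if it preserves all inner products, and hence all distances, among the $2n$ training observations.
The first half of Theorem \ref{main} follows from a stronger statement.

\begin{theorem}\label{lower}
Let any sequence of classifiers be given.
In each of the following cases there are populations with $\|\mu\|^2=\Delta$ and isometric $\eps$-attacks for which $\liminf\bar e\ge1/2$.
\begin{description}
\item[(i)] $\Delta=o(\Delta_*)$. Here $\Sigma_1=\Sigma_2$ has any prescribed $k$ leading eigenvalues not less than $1$, their eigenvectors are orthogonal to $\mu$, and the other eigenvalues are $1$ or $1/2$.
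\item[(ii)] $\Delta=o[(p/n)^{1/2}+\min\{\eps(p/\log n)^{1/2},\ \eps^{1/2}p/n\}]$. Here $\Sigma_1=\Sigma_2=I_p$.
\end{description}
\end{theorem}

The idea of the attack is as follows.
The distances from one training observation to the others determine its position only up to a rotation about their affine span.
The population center is at distance of order $(p/n)^{1/2}$ from that span.
Hence the adversary can move some observations toward or away from the center, and so toward or away from future observations, while keeping all training distances fixed.
We choose these displacements so that the inner products with $x_0$ imitate a random shift of the class signal.
The need to hide the displacements in the noise gives the term $\eps p^{1/2}$.
The need to realize them by vectors in $\R^p$ gives the term $\eps^{1/2}p/n$.

\begin{remark}
No diagnostic computed from the training distances can detect an isometric attack.
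In particular, the sample eigenvalues, the principal component scores and the leave-one-out error of every distance-based classifier are the same as for the clean data.
\end{remark}

The usual HDLSS classifiers can be defeated at a larger signal.
Let us call a rule \emph{Gram-linear} if it uses the sign of $\alpha_0+\sum_{i,j}\alpha_{ij}\tilde x_{ij}^Tx_0$, where the coefficients are functions of the Gram matrix of the labeled training data.
DBDA, T-DBDA, the linear support vector machine, distance weighted discrimination and maximal data piling are all Gram-linear.
They remain so after any screening of outliers based on the Gram matrix.

\begin{proposition}\label{linear}
Assume $1\le\Delta=o(\eps^{1/2}p/n)$.
For every Gram-linear rule there are populations with $\Sigma_1=\Sigma_2=I_p$ and $\|\mu\|^2=\Delta$, and isometric $\eps$-attacks, for which $\bar e\to1/2$.
\end{proposition}

For example, a single outlier defeats these rules when $1\le\Delta=o(p/n^{3/2})$.
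Proposition \ref{linear} also shows that they cannot attain the boundary $\Delta_*$ when $p/(\eps n^2)\to\infty$ and $\eps p/n\to\infty$.

\section{Distance-based classifier by blockwise data transformation}
In this section and the next, we do not require the eigenvalues outside the spikes to be bounded. Let
$$
\Gamma=\sum_{r>k}\lambda_rh_rh_r^T,\qquad \Psi=\tr(\Gamma^2)\qquad\mbox{and}\qquad\kappa=\tr(\Gamma)/n.
$$
We use the following model and conditions:
\begin{description}
\item[(M-i)] \ $h_r^T\mu=0$ for $r\le k$, \ $\lambda_{k+1}^2/\Psi\to0$ \ and \ $\lambda_{k+1}/\kappa\to0$;
\item[(C-i)] \ $(\mu^T\Sigma\mu+\Psi/n)/\Delta^2\to0$;
\item[(C-ii)] \ $\eps^2\Psi/\Delta^2\to0$.
\end{description}
Note that (C-i) is what (\ref{AY}) becomes for clean data when $h_1,\dots,h_k$ are known and projected out.

\subsection{Data transformation}
For $j=1,\dots,n$, let
$$
d_j=x_{1j}-x_{2j}\sim N_p(\mu,\Sigma)\qquad\mbox{and}\qquad m_j=(x_{1j}+x_{2j})/2\sim N_p(\bar\mu,\Sigma/4).
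$$
We write $\tilde d_j$ and $\tilde m_j$ for the same quantities computed from the corrupted data.
At most $n_o=\lfloor2\eps n\rfloor$ of the $n$ pairs are corrupted.

Form $J=\lfloor n/(4k+2)\rfloor$ disjoint blocks of $4k+2$ pairs.
In block $l$, let $d_{(l)}$ be the difference $\tilde d_j$ of the first pair, and let $m_{(l)}$ be the midpoint $\tilde m_j$ of the second pair.
From the other $4k$ pairs, each used once, form $2k$ vectors $(\tilde d_j-\tilde d_{j'})/2^{1/2}$, and arrange them into two $p\times k$ matrices $U_l$ and $V_l$. Define
$$
T_l=I_p-U_l(V_l^TU_l)^{-1}V_l^T,
$$
with $T_l=I_p$ if $k=0$ or $V_l^TU_l$ is singular.
The matrix $V_l^TU_l$ is a small cross data matrix in the sense of \citet{YA2010}.
The oblique projection $T_l$ takes the place of the estimated orthogonal projection of \citet{AY2019}.
It does not have to estimate the leading eigenvectors. It only has to reduce the variance of one inner product to the order $\Psi$.

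\subsection{Consistency of the classifier}
We propose the classifier
\begin{equation}
W_B(x_0)=\frac1J\sum_{l=1}^J\mathrm{sign}\{d_{(l)}^TT_l(x_0-m_{(l)})\}, \label{vote}
\end{equation}
which assigns $x_0$ to $\pi_1$ if $W_B(x_0)>0$ and to $\pi_2$ otherwise.
Voting over disjoint blocks is a known defense against data poisoning; see \citet{LF2021}.
Here each vote may be only slightly better than a guess, and the task is to bound its advantage conditionally on $x_0$, uniformly in the size of the spikes.

\begin{theorem}\label{thmvote}
Assume (M-i), (C-i) and (C-ii). Then the classifier (\ref{vote}) is consistent under every sequence of $\eps$-attacks.
\end{theorem}

\begin{remark}
The classifier (\ref{vote}) needs only $k$.
The proof of Theorem \ref{thmvote} remains valid if the adversary also sees $x_0$.
\end{remark}

\section{Distance-based classifier by filtering and trimming}
We now construct a linear rule that is suited to larger samples.
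It uses $k$, $\eps$ and a number $\gamma\ge3\kappa$. In place of (C-ii) we assume
\begin{description}
\item[(C-iii)] \ $\eps\gamma^2/\Delta^2\to0$.
\end{description}
Let $n'=\lfloor n/2\rfloor$. We use the first $n'$ pairs for the direction and the remaining pairs for the threshold.

\subsection{Reduction to a fixed dimension}
We adapt the subspace filter of \citet{DKKLT2021}.
Let $\ell=4(k+1)$, and start from the weights $\omega_j=1$, $j\le n'$.
Let $\hat\lambda_r$ and $\hat h_r$ be the decreasing eigenvalues and the unit eigenvectors of
$S_\omega=\sum_{j\le n'}\omega_j\tilde d_j\tilde d_j^T/n'$.
As long as $\hat\lambda_\ell>4\gamma$, compute
$$
\tau_j=\sum_{r\le\ell}(\hat h_r^T\tilde d_j)^2/\hat\lambda_r,
$$
replace each $\omega_j$ by $\omega_j(1-\tau_j/\max_{i:\,\omega_i>0}\tau_i)$, and recompute $S_\omega$.
Each step sets a further weight to zero, so there are at most $n'$ steps. With the final weights, let
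$$
\bar d_\omega=\sum_{j\le n'}\omega_j\tilde d_j/n'\qquad\mbox{and}\qquad
\mathcal V=\mathrm{span}(\hat h_1,\dots,\hat h_\ell,\bar d_\omega).
$$
One should not simply project out $\hat h_1,\dots,\hat h_\ell$, because the adversary can create a false spike in the direction of the signal.
We search within $\mathcal V$ instead.

\subsection{Consistency of the classifier}
Let $(\hat w,\hat b)$ minimize
\begin{equation}
L(w,b)=\gamma\|w\|^2-2\gamma b+\frac1{n'}\min_{|I|=n'-n_o}\ \sum_{j\in I}(w^T\tilde d_j-b)^2 \label{lts}
\end{equation}
over $w\in\mathcal V$ and $b\in\R$, where $I\subset\{1,\dots,n'\}$.
This is a penalized form of the least trimmed squares criterion of \citet{R1984}. We propose the classifier
\begin{equation}
W_F(x_0)=\hat w^Tx_0-\mathop{\rm median}_{j>n'}\ \hat w^T\tilde m_j, \label{trim}
\end{equation}
which assigns $x_0$ to $\pi_1$ if $W_F(x_0)>0$ and to $\pi_2$ otherwise.

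\begin{theorem}\label{thmtrim}
Assume (M-i), (C-i) and (C-iii), with $\gamma\ge3\kappa$.
Then, under every sequence of $\eps$-attacks,
$$
W_F(x_0)/\Delta=(-1)^{i+1}/2+o_P(1)\quad\mbox{when $x_0\in\pi_i$}.
$$
In particular, the classifier (\ref{trim}) is consistent.
\end{theorem}

\begin{remark}\label{time}
For a fixed $I$, the criterion in (\ref{lts}) is a strictly convex quadratic.
A best $I$ at $(w,b)$ is determined by the ordering of the numbers $|w^T\tilde d_j-b|$.
This ordering is constant on each face of an arrangement of fewer than $n^2$ hyperplanes in a space of dimension at most $\ell+2$.
The faces can be listed in time $n^{O(k+1)}$ \citep{EOS1986}.
Thus (\ref{lts}) can be minimized exactly in polynomial time for fixed $k$.
\end{remark}

\begin{remark}
The orthogonality in (M-i) can be relaxed.
Suppose that $\Sigma_1=\Sigma_2$ and $n\sum_{r\le k}(h_r^T\mu)^2/\lambda_r=O(1)$, as implied by condition (C-vii) of \citet{AY2019}.
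Let $\mu_H=\sum_{r\le k}h_rh_r^T\mu$.
The joint law of the clean data and $x_0$ is then contiguous to the law with $\mu_1$ replaced by $\mu_1-\mu_H$.
Hence both classifiers are consistent if the conditions above hold for $\mu-\mu_H$.
\end{remark}

\section{Effect of contamination on the sample size}
\subsection{Phases of the boundary}
If $\eps\le p^{-1/3}$, then $\Delta_*\asymp(p/n)^{1/2}$ for every $n$, so contamination does not move the boundary.
If $\eps>p^{-1/3}$, there are four phases, shown in Table \ref{tab}.
In the second phase, additional observations do not lower the boundary at all.

\begin{table}[h]
\centering
\caption{Order of the boundary when $\eps>p^{-1/3}$}\label{tab}
\medskip
\begin{tabular}{ccc}
\hline
Sample size & Order of $\Delta_*$ & Attained by\\
\hline
$n\le\eps^{-2}$ & $(p/n)^{1/2}$ & (\ref{vote})\\
$\eps^{-2}\le n\le(p/\eps)^{1/2}$ & $\eps p^{1/2}$ & (\ref{vote})\\
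$(p/\eps)^{1/2}\le n\le\eps p$ & $\eps^{1/2}p/n$ & (\ref{trim})\\
$\eps p\le n$ & $(p/n)^{1/2}$ & (\ref{trim})\\
\hline
\end{tabular}
\end{table}

\subsection{Comparison with oblivious contamination}
An attack is \emph{oblivious} if the positions and values of the outliers are independent of the clean samples, as in the model of \citet{H1964}.
The loss in Theorem \ref{main} does not occur for such attacks. It is enough for our purpose to show this when $k=0$.

\begin{proposition}\label{obl}
Assume $\Delta_0/(p/n)^{1/2}\to\infty$.
There is a classifier that is consistent uniformly over $\mathcal P_0(\Delta_0)$ and all oblivious $\eps$-attacks.
\end{proposition}

Combining this with Theorem \ref{main}, we obtain the following result.

\begin{corollary}
Let $k=0$, let $\eps$ be fixed, and assume $\Delta_0=o(p^{1/2})$.
Under oblivious attacks, consistency is possible if $n\gg p/\Delta_0^2$.
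Under general attacks, it is possible if $n\gg p/\Delta_0$, and $\mathcal E(\Delta_0)\to1/2$ if $n\ll p/\Delta_0$.
\end{corollary}

For example, let $\Delta_0=p^{1/2}/\log p$.
Then $n\asymp(\log p)^3$ is enough against oblivious attacks, while $n\asymp p^{1/2}$ is useless against general ones.
By Theorem \ref{lower}(ii), this remains true if the covariance matrices are known to be $I_p$.
\citet{CHLLN2023} separated the two kinds of contamination for mean testing, but their rates agree up to logarithmic factors when $\eps$ is fixed.
\citet{BV2025} showed that the two kinds are equivalent up to a sample size that is polynomial in $n$ and in the logarithm of the size of the domain.
This is compatible with our example, where the dimension $p$ plays the role of that logarithm.

We have not determined the boundary for non-Gaussian populations, for growing $k$, for $\eps$ near $1/2$, or for a mean difference with a large component along the spikes.
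For known covariance matrices, our bounds differ by a factor of at most $(\log n)^{1/2}$, and they match when $p\log n\le\eps n^2$.

\section{Proofs}
We write $c$ and $C$ for positive constants that depend at most on $k$ and $c_0$.
The operator and Frobenius norms of a matrix are $\|\cdot\|$ and $\|\cdot\|_F$, and TV is the total variation distance.

\subsection{Construction of isometric attacks}
Let $N=2n$, $q=\lfloor(p-k-2)/2\rfloor$, $\rho=p$ and $\nu=\Delta^{1/2}/2$.
Give $\pi_1$ the label $1$ and $\pi_2$ the label $-1$.
We number the training observations $1,\dots,N$, and write $y_j$ for the label of $x_j$.
Consider the populations defined by
\begin{equation}
x_j=(\rho+g_j,\ \ y_j\nu+g_j',\ \ \xi_j,\ \ \eta_j,\ \ \zeta_j),\qquad j=0,1,\dots,N. \label{pop}
\end{equation}
The five parts are independent, with $g_j,g_j'\sim N(0,1)$, $\xi_j\sim N_q(0,I_q)$ and $\eta_j\sim N_q(0,\vartheta I_q)$.
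The vector $\zeta_j$ is centered Gaussian of dimension $k$ or $k+1$, with the same law for both labels.
In case (i) of Theorem \ref{lower}, we take $\vartheta=1/2$ and let $\zeta_j$ carry the prescribed spikes, any remaining coordinate having variance $1$.
In case (ii), we take $\vartheta=1$ and let $\zeta_j$ be standard.

Let $y,g,g'\in\R^N$ collect the training values, and let $v=\rho\mathbf 1+g$.
Let $Z_1$ and $Z_2$ be the $N\times q$ matrices with rows $\xi_j^T$ and $\eta_j^T$.
Since $N/q\to0$, the event
$$
\mathcal A=\{Z_1Z_1^T\succeq(3q/4)I_N,\ \ \|g\|\le2N^{1/2},\ \ \|g'\|\le2N^{1/2}\}
$$
has probability tending to one.
For $B\subset\{1,\dots,N\}$, let $I_B$ be the diagonal matrix with ones on $B$ and zeros elsewhere.

\begin{lemma}\label{iso}
Let $0\le\sigma\le\delta\le1/25$. Let $t\in\R^N$ vanish outside $B$ and satisfy $\|t\|\le\delta(q/N)^{1/2}$.
Put $u=q^{1/2}t/\rho$ and $R=uv^T+vu^T+uu^T$.
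On $\mathcal A$, it holds that $\|R\|_F\le5\delta q$.
Moreover, by changing only the observations in $B$, one can replace $(v,Z_1,Z_2)$ by $(v+u,\tilde Z_1,\tilde Z_2)$ with
\begin{equation}
\tilde Z_1\tilde Z_1^T=Z_1Z_1^T-2q\sigma^2I_B-R\quad\mbox{and}\quad
\tilde Z_2\tilde Z_2^T=Z_2Z_2^T+2q\sigma^2I_B. \label{gram}
\end{equation}
This change is isometric.
\end{lemma}

\begin{proof}
We have $\|u\|\le\delta q/(\rho N^{1/2})$ and $\|v\|\le2\rho N^{1/2}$, so that $\|R\|_F\le4\delta q+\delta^2\le5\delta q$.
Hence the first matrix prescribed in (\ref{gram}) is at least $(q/2)I_N$. The second is also positive definite almost surely.
Since $q\ge N$, each is the Gram matrix of $N$ vectors in $\R^q$.
Each agrees with the original Gram matrix on $B^c\times B^c$.
Two families of vectors with the same Gram matrix differ by an orthogonal map, so we may take the vectors indexed by $B^c$ to be the original ones.
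Finally, $(v+u)(v+u)^T=vv^T+R$, so that the changes in the total Gram matrix cancel.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}
Rotate the populations (\ref{pop}) by a Haar distributed orthogonal matrix, and rotate the attack with them.
After averaging over the rotation, any classifier becomes a randomized function of the Gram matrix $K$ of $(\tilde x_1,\dots,\tilde x_N,x_0)$.
It is therefore enough to find an attack for which the laws of $K$ under $y_0=1$ and $y_0=-1$ have TV tending to zero.
The $\zeta_j$ add to $K$ an independent matrix whose law does not depend on $y_0$, so we omit them.

Let $L_n=1$ in case (i) and $L_n=(\log n)^{1/2}$ in case (ii). Put $a=\nu^2/q^{1/2}$.
Note that $\Delta=o(p/n)$ in both cases.
By passing to subsequences, we may assume either $\Delta=o\{(p/n)^{1/2}\}$ or
\begin{equation}
\Delta=o(\min\{\eps p^{1/2}/L_n,\ \eps^{1/2}p/n\}). \label{small}
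\end{equation}
We first assume (\ref{small}). Define
$$
s=\delta\min\{1/L_n,\ (q/\eps)^{1/2}/N\}\qquad\mbox{and}\qquad\tau_0=\delta\eps s,
$$
where $\delta\to0$ so slowly that $a/\tau_0\to0$. This is possible by (\ref{small}).
Let $\sigma=s$ in case (i) and $\sigma=0$ in case (ii).

\emph{Step 1: the choice of $(B,t)$.}
We use an envelope of shifted densities, as in the classical bias bound for contaminated location models \citep{H1964}.
In case (ii) we combine it with matching of low frequencies, as in \citet{CJ2010}.

In case (i), let $\psi$ be the standard normal density.
In case (ii), let $\psi$ be a fixed real Schwartz function whose Fourier transform $\hat\psi(\omega)=\int e^{i\omega z}\psi(z)dz$ equals $1$ on $[-1,1]$.
Let $\psi_s(z)=\psi(z/s)/s$. For $|\tau|\le\tau_0$, put
$$
\bar\psi(z)=\max_{|\tau'|\le\tau_0}\psi_s(z+\tau')\qquad\mbox{and}\qquad f_\tau(z)=\bar\psi(z-\tau)-\psi_s(z).
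$$
Then $0\le f_\tau(z)\le2\tau_0s^{-2}\max_{|h|\le1}|\psi'(z/s+h)|$.
The mass $\beta=\int f_\tau=\int\bar\psi-1$ is positive and does not depend on $\tau$, and
\begin{equation}
\beta\le C\delta\eps,\qquad\int z^2f_\tau(z)dz\le C\delta\eps s^2. \label{mass}
\end{equation}
Independently of the data, draw $\tau$ uniformly from $[-\tau_0,\tau_0]$.
Given $\tau$, treat the indices $j=1,\dots,N$ independently.
With probability $\beta/(1+\beta)$, put $j$ in $B$ and draw $y_jt_j$ from the density $f_\tau/\beta$. Otherwise, put $t_j=0$.

From (\ref{mass}), $E|B|\le C\delta\eps n$ and $E\|t\|^2\le C\delta^3q/N$.
Hence, with probability tending to one, $\mathcal A$ occurs, $|B|\le\eps n$ and $\|t\|\le\delta(q/N)^{1/2}$.
On this event the adversary applies Lemma \ref{iso}, and otherwise it does nothing.
This is an isometric $\eps$-attack. The exceptional event contributes $o(1)$ to the TV bounds below.

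\emph{Step 2: reduction to independent coordinates.}
Let $\mathcal F$ consist of the clean training data and $g_0$. Let $\tilde X$ have rows $\tilde x_j^T$, and define
$$
b=q^{-1/2}\{\tilde Xx_0-(\rho+g_0)v\},\qquad Q=\|x_0\|^2-(\rho+g_0)^2-\nu^2-(1+\vartheta)N.
$$
Because the attack is isometric, $K$ is a function of $(\mathcal F,b,Q)$, and this function does not involve $y_0$.

Split $\xi_0$ and $\eta_0$ into their components in and orthogonal to the row spaces of $\tilde Z_1$ and $\tilde Z_2$, respectively. This gives
$$
Q=Q_0+O_P(\nu+N^{1/2})=Q_0+o_P(q^{1/2}),
$$
where $Q_0$ is the sum of the squared norms of the two orthogonal components.
Thus $Q_0$ is a $\chi^2_{q-N}$ variable plus $\vartheta$ times an independent copy, and it is independent of $\mathcal F$, $b$ and the remainder jointly.
The $\chi^2_{q-N}$ density is unimodal with maximum $O(q^{-1/2})$, so a shift by $h$ changes it by $O(|h|q^{-1/2})$ in TV.
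We may therefore replace $Q$ by $Q_0$ at a cost of $o(1)$, and then discard it.

Next, we have
$$
b=t+y_0ay+r_0+q^{-1/2}(\tilde Z_1\xi_0+\tilde Z_2\eta_0),
$$
where $r_0=g_0t/\rho+q^{-1/2}\{\nu g_0'y+(y_0\nu+g_0')g'\}$.
Since $(\Delta+1)N/q\to0$, it holds that $\|r_0\|=o_P(1)$.
Let $M=(Z_1Z_1^T+\vartheta Z_2Z_2^T)/q$, so that $M\succeq(3/4)I_N$ on $\mathcal A$.
By (\ref{gram}), in both cases the law of $b$ given $(\mathcal F,g_0',B,t)$ is
$$
N_N(t+y_0ay+r_0,\ M-\sigma^2I_B-R/q).
$$
By Pinsker's inequality, deleting $r_0$ and $R/q$ changes this law by at most $C(\|r_0\|+\delta)=o_P(1)$ in TV. Now write
$$
M-\sigma^2I_B=(\sigma^2I_{B^c}+I_N/2)+\{M-(\sigma^2+1/2)I_N\}.
$$
The matrix in braces is positive semidefinite and is determined by $\mathcal F$.
Adding Gaussian noise with that covariance cannot increase TV, and $(B,t)$ is independent of $\mathcal F$.
After multiplying the $j$-th coordinate by $y_j$, it remains to compare the laws, under $y_0=\pm1$, of
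\begin{equation}
b_j'=y_0a+y_jt_j+\sigma1\{j\notin B\}z_j+2^{-1/2}z_j',\qquad j=1,\dots,N, \label{iid}
\end{equation}
where the $z_j$ and $z_j'$ are independent standard normal variables.

\emph{Step 3: comparison of the two laws.}
Given $\tau$, the $b_j'$ are independent and identically distributed.
Let $\phi$ be the density of $N(0,1/2)$.
In case (i), $y_jt_j+\sigma1\{j\notin B\}z_j$ has density $(\psi_s+f_\tau)/(1+\beta)$, so that $b_j'$ has density
\begin{equation}
(\bar\psi*\phi)(z-\tau-y_0a)/(1+\beta). \label{dens}
\end{equation}
This depends on $(\tau,y_0)$ only through $\tau+y_0a$.
The laws of $\tau+a$ and $\tau-a$ have TV at most $a/\tau_0\to0$, which proves case (i) under (\ref{small}).

In case (ii), $b_j'-y_0a$ has density $(\phi+f_\tau*\phi)/(1+\beta)$.
Hence the density of $b_j'$ is within $\|\phi-\psi_s*\phi\|_1$ of the function (\ref{dens}) in $L^1$.
The Fourier transform of $\phi-\psi_s*\phi$ is $e^{-\omega^2/4}\{1-\hat\psi(s\omega)\}$, which vanishes for $|\omega|\le1/s$.
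From $\|f\|_1\le C(\|\hat f\|_2+\|\hat f'\|_2)$, we obtain $\|\phi-\psi_s*\phi\|_1\le Ce^{-1/(8s^2)}$.
The TV between the two laws of (\ref{iid}) is then at most $a/\tau_0+CNe^{-1/(8s^2)}$.
This tends to zero because $s^2\le\delta^2/\log n$.

Finally, suppose that $\Delta=o\{(p/n)^{1/2}\}$. We make no attack and apply Step 2 with $B=\emptyset$, $t=0$ and $\sigma=\delta=0$.
The $b_j'$ are then independent $N(y_0a,1/2)$ variables, and $Na^2\to0$. The theorem follows.

\subsection{Proof of Proposition \ref{linear}}
Use the populations (\ref{pop}) of case (ii), and work on $\mathcal A$.
The coefficients $\alpha_0$ and $\alpha\in\R^N$ are unchanged by an isometric attack, so the adversary knows them.
We may assume $\alpha\neq0$, since otherwise the rule ignores $x_0$.
Let $B$ contain the $\lfloor\eps n\rfloor$ indices with the largest $|\alpha_j|$, so that $\|I_B\alpha\|^2\ge\eps\|\alpha\|^2/4$.
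Apply Lemma \ref{iso} with $\sigma=0$, $\delta=1/25$ and $t=\pm\delta(q/N)^{1/2}I_B\alpha/\|I_B\alpha\|$.

Given the training data, the score of $x_0$ is normal with a variance $\varsigma^2$ that does not depend on $y_0$, and with mean $A_0+y_0A_1$, where
$$
A_0=\alpha_0+\rho\alpha^Tv+q^{1/2}\alpha^Tt\qquad\mbox{and}\qquad A_1=\nu\alpha^T(\nu y+g').
$$
For a suitable sign of $t$, we have $|A_0|\ge c\eps^{1/2}qN^{-1/2}\|\alpha\|$.
Also, $|A_1|\le C\Delta N^{1/2}\|\alpha\|$. Thus $A_1/A_0\to0$ uniformly on $\mathcal A$.
The conditional probabilities of a positive score under the two labels differ by at most
$$
\sup_{\varsigma>0}\ (2|A_1|/\varsigma)\exp\{-A_0^2/(8\varsigma^2)\}\le C|A_1/A_0|.
$$
Hence $e(1)+e(2)\to1$.

\subsection{Proof of Theorem \ref{thmvote}}
By symmetry, let $x_0\in\pi_1$.
We first study one block of the clean data and drop the index $l$.
Let $a=x_0-m$, $Y=[a,U]$ and $\Omega=Y^T\Sigma Y$.
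The columns of $Y$ are independent Gaussian vectors with covariance matrices between $\Sigma/4$ and $5\Sigma/4$.
The first has mean $\mu/2$, and the others have mean zero.
Put $\Psi'=\Psi+\mu^T\Sigma\mu$. We claim that
\begin{equation}
1/(\Omega^{-1})_{11}=O_P(\Psi')\qquad\mbox{and}\qquad E\,\tr(\Omega^{-1})\le C/\Psi. \label{omega}
\end{equation}

For the first claim, note that $1/(\Omega^{-1})_{11}=\min_\beta(a-U\beta)^T\Sigma(a-U\beta)$.
Let $H=[h_1,\dots,h_k]$ and take $\beta=(H^TU)^{-1}H^Ta$.
After the $r$-th row is divided by $\lambda_r^{1/2}$, $H^TU$ is a standard Gaussian matrix, and $H^Ta$ has mean zero and bounded covariance.
Hence $\beta=O_P(1)$.
Since $H^T(a-U\beta)=0$, the minimum is at most $(1+\|\beta\|^2)\tr(Y^T\Gamma Y)$, and $E\,\tr(Y^T\Gamma Y)\le C\Psi'$.

For the second claim, let $Z$ be a Gaussian vector with any mean and with covariance at least $\Theta\succeq0$, where $\tr(\Theta)>2\|\Theta\|$. Then
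$$
Ee^{-u\|Z\|^2}\le\det(I+2u\Theta)^{-1/2}\le(1+2u\|\Theta\|)^{-\tr(\Theta)/(2\|\Theta\|)}.
$$
Integrating over $u>0$ gives $E\|Z\|^{-2}\le\{\tr(\Theta)-2\|\Theta\|\}^{-1}$.
Now $1/(\Omega^{-1})_{jj}=\|P\Sigma^{1/2}Y_j\|^2$, where $P$ projects off the other $k$ columns of $\Sigma^{1/2}Y$.
Given those columns, we may take $\Theta=P\Gamma^2P/4$.
Its trace is at least $(\Psi-k\lambda_{k+1}^2)/4$ and its norm is at most $\lambda_{k+1}^2/4$.
Thus (\ref{omega}) follows from (M-i).

Given $Y$, the matrix $V^TY\Omega^{-1/2}$ is a $k\times(k+1)$ standard Gaussian matrix.
Its kernel is spanned by a vector $\theta$ that is uniform on the unit sphere of $\R^{k+1}$.
Let $e_1=(1,0,\dots,0)^T$ and $f=\Omega^{-1/2}e_1$.
The vector $Ta$ is a combination of the columns of $Y$ with first coefficient one, and $V^TTa=0$. Therefore
$$
Ta=Y\Omega^{-1/2}\theta/(f^T\theta)\qquad\mbox{and}\qquad(Ta)^T\Sigma(Ta)=(f^T\theta)^{-2}.
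$$
Write $Y^T\mu=(\Delta/2)e_1+\zeta$, where $E\|\zeta\|^2\le C\mu^T\Sigma\mu$. Then
$$
\frac{\mu^TTa}{\{(Ta)^T\Sigma(Ta)\}^{1/2}}\ge\frac\Delta2|f^T\theta|-\|\zeta\|\{\tr(\Omega^{-1})\}^{1/2}=\varrho(R_1-R_2),
$$
where
$$
\varrho=\frac{\Delta}{\Psi'^{1/2}},\qquad R_1=\frac{\Psi'^{1/2}|f^T\theta|}{2},\qquad R_2=\frac{\|\zeta\|\{\Psi'\tr(\Omega^{-1})\}^{1/2}}{\Delta}.
$$
Since $\|f\|^2=(\Omega^{-1})_{11}$, (\ref{omega}) gives $1/R_1=O_P(1)$.
By (\ref{omega}), Schwarz's inequality and $\mu^T\Sigma\mu\le\lambda_{k+1}\Delta$,
$$
ER_2\le C\{(\mu^T\Sigma\mu)^{1/2}/\Delta+\lambda_{k+1}/\Psi^{1/2}\}\to0.
$$

Let $\chi=2\Phi-1$, where $\Phi$ is the standard normal distribution function.
It is odd and increasing, and $\min(1,u)/2\le\chi(u)\le\min(1,u)$ for $u\ge0$.
Since $d\sim N_p(\mu,\Sigma)$ is independent of $(x_0,m,U,V)$, the conditional mean of the vote given these variables is at least
$$
\chi\{\varrho(R_1-R_2)\}\ge\chi(\varrho R_1/2)-2\min(1,\varrho)(1+R_2)1\{R_2>R_1/2\}.
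$$
The last term has expectation $o\{\min(1,\varrho)\}$.
Given $x_0$, the $J$ clean votes are independent and identically distributed, and an attack changes at most $n_o$ of them. Hence
\begin{equation}
W_B(x_0)\ge E\{\chi(\varrho R_1/2)\mid x_0\}-o_P\{\min(1,\varrho)\}-O_P(n^{-1/2})-2n_o/J. \label{votebound}
\end{equation}
Here $2n_o/J\le\min(C\eps,1/5)$ for large $n$.

By passing to subsequences, we may assume that $\varrho\to\infty$ or that $\varrho$ is bounded.
If $\varrho\to\infty$, the first term in (\ref{votebound}) tends to one in probability, and the result follows.
If $\varrho$ is bounded, (C-i) gives $\Psi'/\Psi\to1$, and then (C-i) and (C-ii) give $\eps+n^{-1/2}=o(\varrho)$.
The first term in (\ref{votebound}) is at least $\min(1,\varrho)R_0/4$, where $R_0=E\{\min(1,R_1)\mid x_0\}$.
By Markov's inequality, $P(R_0<u/2)\le2P(R_1<u)$ for $0<u\le1$, so that $1/R_0=O_P(1)$.
Thus the first term dominates the others, and $P\{W_B(x_0)>0\}\to1$.

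\subsection{Proof of Theorem \ref{thmtrim}}
Let $F=[\lambda_1^{1/2}h_1,\dots,\lambda_k^{1/2}h_k]$.
Write the clean differences as $d_j=\mu+Fz_j+\xi_j$, with independent $z_j\sim N_k(0,I_k)$ and $\xi_j\sim N_p(0,\Gamma)$.
In Steps 1 and 2, sums and averages are over $j\le n'$, and $G$ is the set of uncorrupted indices.

With probability tending to one, the following inequalities hold for all $u\in\R^p$, $(a_0,a)\in\R^{1+k}$, and $\omega_j'\in[0,1]$ with $\sum\omega_j'\ge0.9n'$:
\begin{gather}
\frac1{n'}\sum(u^T\xi_j)^2\le\gamma\|u\|^2, \label{E1}\\
c(a_0^2+\|a\|^2)\le\frac1{n'}\sum\omega_j'(a_0+a^Tz_j)^2\le2(a_0^2+\|a\|^2). \label{E2}
\end{gather}
Indeed, by Chevet's inequality and Gaussian concentration, the matrix with rows $\xi_j^T$ has norm at most $\tr(\Gamma)^{1/2}+2(n'\lambda_{k+1})^{1/2}$ with probability at least $1-e^{-n'/2}$.
Together with (M-i) and $\gamma\ge3\kappa$, this gives (\ref{E1}).
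The upper bound in (\ref{E2}) is the law of large numbers.
For the lower bound, note that $P(|a_0+a^Tz_j|\ge1/4)\ge1/2$ when $a_0^2+\|a\|^2=1$.
By the uniform law of large numbers for slabs in $\R^k$, for every such $(a_0,a)$ at least $0.4n'$ indices satisfy $|a_0+a^Tz_j|\ge1/4$, and their total weight is at least $0.3n'$.

We work on the event where (\ref{E1}) and (\ref{E2}) hold, and take $n$ so large that $2n_o\le0.1n'$ and $\lambda_{k+1}\le\gamma$.
Let $w_0=\mu+\bar\xi$. This is the clean mean difference with the true spikes projected out, and $F^Tw_0=0$. Define
$$
\|u\|_*^2=\gamma\|u\|^2+\|F^Tu\|^2,\quad
s_0^2=\frac1{n'}\sum\{w_0^T(\xi_j-\bar\xi)\}^2,\quad
\eta^2=(\eps+\|\bar z\|^2)\gamma^2+s_0^2.
$$
Since $\bar\xi$ is independent of the vectors $\xi_j-\bar\xi$, we have $Es_0^2\le E(w_0^T\Gamma w_0)=\mu^T\Sigma\mu+\Psi/n'$.
Also, $\|\bar z\|^2=O_P(\eps)$ because $\eps\ge1/n$. Hence $\eta^2=O_P(\eps\gamma^2+\mu^T\Sigma\mu+\Psi/n)$.
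From (M-i), (C-i), (C-iii), $\mu^T\Sigma\mu\le\lambda_{k+1}\Delta$ and $\Psi/n\le\lambda_{k+1}\kappa\le\gamma^2$, we obtain
\begin{equation}
\eta^2=o_P(\Delta^2)\qquad\mbox{and}\qquad\eta^2=o_P(\gamma\Delta). \label{eta}
\end{equation}

\emph{Step 1: there is $w_1\in\mathcal V$ with $\|w_1-w_0\|_*\le C\eta$.}
Consider one step of the filter, and let $A$ have columns $\hat h_r/\hat\lambda_r^{1/2}$, $r\le\ell$.
Then $A^TS_\omega A=I_\ell$, so that $\sum\omega_j\tau_j/n'=\ell$.
The contribution of $G$ to this sum is the trace of
$$
M_G=\sum_{j\in G}\omega_jA^Td_jd_j^TA/n'\preceq I_\ell.
$$
If $A\alpha$ is orthogonal to $\mu,h_1,\dots,h_k$, then (\ref{E1}) gives $\alpha^TM_G\alpha\le\gamma\|A\alpha\|^2\le\|\alpha\|^2/4$.
Such $\alpha$ form a subspace of codimension at most $k+1$. Hence $\tr(M_G)\le k+1+\ell/4=\ell/2$.
Thus each step removes no more weight from $G$ than from its complement.
The final weights $\omega_j'=\omega_j1\{j\in G\}$ therefore satisfy $\sum(1-\omega_j')\le2n_o$.

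Let $P$ project onto the orthogonal complement of the final $\hat h_1,\dots,\hat h_\ell$, and let $u=Pu$.
The stopping rule gives $u^TS_\omega u\le4\gamma\|u\|^2$.
From (\ref{E1}) and (\ref{E2}), it follows that
\begin{equation}
(u^T\mu)^2+\|F^Tu\|^2\le C\gamma\|u\|^2\quad\mbox{and}\quad\frac1{n'}\sum(u^Td_j)^2\le C\gamma\|u\|^2. \label{perp}
\end{equation}
Note that
$$
\bar d_\omega-w_0=\frac1{n'}\sum_{j\notin G}\omega_j\tilde d_j-\frac1{n'}\sum(1-\omega_j')d_j+F\bar z.
$$
By Schwarz's inequality and (\ref{perp}), $\|P(\bar d_\omega-w_0)\|^2\le C(\eps+\|\bar z\|^2)\gamma$.
Let $w_1=w_0+P(\bar d_\omega-w_0)$. It belongs to $\mathcal V$, since $w_1=\bar d_\omega+(I_p-P)(w_0-\bar d_\omega)$.
Applying (\ref{perp}) to $u=w_1-w_0$ gives $\|w_1-w_0\|_*^2\le C\eta^2$.

\emph{Step 2: $\|\hat w-w_0\|_*\le C\eta$.}
For $w\in\R^p$, write $v=w-w_0$ and $s(w)^2=\sum\{w^T(d_j-\bar d)\}^2/n'$.
Since $\bar d=w_0+F\bar z$ and $F^Tw=F^Tv$, we have
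\begin{gather}
\gamma\|w\|^2-2\gamma w^T\bar d=\gamma\|v\|^2-\gamma\|w_0\|^2-2\gamma v^TF\bar z, \label{expand}\\
\gamma|v^TF\bar z|\le\eta\|v\|_*\qquad\mbox{and}\qquad s(w)\le s_0+C\|v\|_*. \label{bounds}
\end{gather}
Put $L_0=-\gamma\|w_0\|^2-\gamma^2$.
In (\ref{lts}), take $w=w_1$, $b=w_1^T\bar d+\gamma$ and $I\subset G$, and extend the sum to all the clean differences.
By (\ref{expand}), (\ref{bounds}) and Step 1,
\begin{equation}
L(\hat w,\hat b)\le\gamma\|w_1\|^2-2\gamma w_1^T\bar d-\gamma^2+s(w_1)^2\le L_0+C\eta^2. \label{up}
\end{equation}

Conversely, let $(w,b)$ be arbitrary, and let $I'$ be the intersection of $G$ with a minimizing set in (\ref{lts}). Then $|I'|\ge n'-2n_o$.
Let $\bar d'$ be the mean of the $d_j$ over $I'$, and let $s'(w)^2=\sum_{j\in I'}\{w^T(d_j-\bar d')\}^2/n'$.
Keeping only the terms in $I'$ and minimizing over $b$, we obtain
$$
L(w,b)\ge\gamma\|w\|^2-2\gamma w^T\bar d'-\gamma^2n'/|I'|+s'(w)^2.
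$$
Here $n'/|I'|\le1+C\eps$. Also, $|w^T(\bar d'-\bar d)|\le C\eps^{1/2}s(w)$ by Schwarz's inequality over the omitted indices.
Thus, from (\ref{expand}) and (\ref{bounds}),
$$
L(w,b)\ge L_0+\gamma\|v\|^2+s'(w)^2-C\eta\|v\|_*-C\eta^2.
$$
The number $w^T(d_j-\bar d')$ equals $v^TFz_j+w^T(\xi_j-\bar\xi)$ plus a term not depending on $j$.
Hence (\ref{E1}) and (\ref{E2}) give $c\|F^Tv\|\le s'(w)+s_0+\gamma^{1/2}\|v\|$. It follows that
$$
L(w,b)\ge L_0+c\|v\|_*^2-C\eta^2.
$$
Comparing this with (\ref{up}) proves the claim.

\emph{Step 3: classification.}
Let $v=\hat w-w_0$. By Step 2 and (\ref{eta}), $\|v\|_*=o_P(\Delta)$ and $\|v\|^2=o_P(\Delta)$. Therefore
\begin{gather*}
\hat w^T\mu=\Delta+\mu^T\bar\xi+\mu^Tv=\Delta+o_P(\Delta),\\
\hat w^T\Sigma\hat w\le2w_0^T\Gamma w_0+2\|v\|_*^2=o_P(\Delta^2).
\end{gather*}
Since $x_0$ is independent of $\hat w$ and $\Sigma_i\preceq\Sigma$, Chebyshev's inequality gives
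$\hat w^T(x_0-\bar\mu)=(-1)^{i+1}\Delta/2+o_P(\Delta)$ when $x_0\in\pi_i$.

It remains to treat the median. Note that $\hat w$ may depend on the $m_j$ through the attack.
However, the clean vectors $2(m_j-\bar\mu)$, $j>n'$, are distributed as $N_p(0,\Sigma)$ and are independent of $w_0$.
With probability tending to one, they also satisfy the analogs of (\ref{E1}) and (\ref{E2}), which hold in all directions at once. Hence
$$
\frac1{n-n'}\sum_{j>n'}\{\hat w^T(m_j-\bar\mu)\}^2\le O_P(w_0^T\Gamma w_0)+C\|v\|_*^2=o_P(\Delta^2).
$$
At least three quarters of the numbers $|\hat w^T(m_j-\bar\mu)|$ are at most twice their root mean square, and at most $5\%$ of these pairs are corrupted.
Thus the median in (\ref{trim}) equals $\hat w^T\bar\mu+o_P(\Delta)$, and the theorem follows.

\subsection{Proof of Theorem \ref{main}}
The populations in Theorem \ref{lower}(i) with $\Delta=\Delta_0$ belong to $\mathcal P_k(\Delta_0)$, and a coin toss has $\bar e=1/2$. This gives the first assertion.

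Assume $\Delta_0/\Delta_*\to\infty$, and take any sequence of populations in $\mathcal P_k(\Delta_0)$ and any sequence of attacks.
We have $\Psi\asymp p$, $\kappa\asymp p/n$, $\mu^T\Sigma\mu\le c_0\Delta$ and $\Delta\to\infty$. Hence (M-i) and (C-i) hold.
When $\eps n^2\le p$, the minimum in $\Delta_*$ is $\eps p^{1/2}$, so that (C-ii) holds, and we use (\ref{vote}).
When $\eps n^2>p$, (C-iii) holds with $\gamma=3c_0p/n$, and we use (\ref{trim}).
Theorems \ref{thmvote} and \ref{thmtrim}, applied along the two subsequences, give $\bar e\to0$.
Since the sequences were arbitrary, the convergence is uniform.

Both classifiers can be computed from inner products of differences of observations, and hence from pairwise distances.
The running time is polynomial by their construction and Remark \ref{time}.

\subsection{Proof of Proposition \ref{obl}}
Condition on the positions and values of the outliers.
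Let $n''=\lceil n/25\rceil$, and let $\mathcal W$ be the set of nonzero vectors $\sum_{j\in I}\tilde d_j/|I|$ with $\emptyset\ne I\subset\{1,\dots,n''\}$.
Because the attack is oblivious, $\mathcal W$ is independent of the clean pairs with $j>n''$.

We apply the Dvoretzky--Kiefer--Wolfowitz inequality, with deviation $1/8$, to the clean values $w^Td_j$ and $w^Tm_j$, $j>n''$, for every $w\in\mathcal W$.
The total failure probability is at most $4\cdot2^{n''}e^{-(n-n'')/32}\to0$.
The outliers change an empirical distribution function by at most $n_o/(n-n'')<0.025$.
Thus, with probability tending to one, all the corrupted empirical distribution functions are within $0.15$ of the corresponding normal distribution functions.

Let $Q_1(w)$ and $Q_3(w)$ be the lower and upper quartiles of $w^T\tilde d_j$, $j>n''$.
Let $\varsigma(w)=(w^T\Sigma w)^{1/2}$ and $S(w)=w^T\mu/\varsigma(w)$. On the event above,
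$$
S(w)-1.3\le\frac{Q_1(w)}{\varsigma(w)}\le S(w)\qquad\mbox{and}\qquad0.5\le\frac{Q_3(w)-Q_1(w)}{\varsigma(w)}\le2.6.
$$
Moreover, the median of $w^T\tilde m_j$, $j>n''$, is within $\varsigma(w)$ of $w^T\bar\mu$.

Choose $\hat w\in\mathcal W$ to maximize $Q_1/(Q_3-Q_1)$, and assign $x_0$ to $\pi_1$ if $\hat w^Tx_0$ exceeds this median.
At least $n/50$ of the first $n''$ pairs are uncorrupted.
Their mean difference $w$ satisfies $w^T\mu=\Delta\{1+o_P(1)\}$ and $\varsigma(w)^2=O_P(\Delta+p/n)$, so that $S(w)\to\infty$ in probability.
By the displayed inequalities, $S(\hat w)\to\infty$ in probability as well, and Chebyshev's inequality gives $\bar e\to0$.

\end{document}
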